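\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A gap theorem for neural network representations of shift-invariant image classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}

Separating a region from the rest of the image turns an image classifier into a matrix. Huang obtained efficient neural network representations when the rank of this matrix is polynomial in the perimeter of the region. We determine how small the rank can be if the label does not depend on the position of the object. There is a gap: either an $L\times L$ square has rank at least $L+1$, or the classifier is a product of commuting matrices and no region of any shape has larger rank than the square. Consequently, a layer of Huang's network whose nodes see $L\times L$ pixels needs at least $L+1$ channels, unless the classifier only counts pixels in residue classes modulo $L$. This holds for $L$ up to a constant fraction of the image size. The bound is attained exactly, and the rank can grow as $L^\alpha$ for every $\alpha\ge1$. The gap theorem applies to all translation-invariant states on the square lattice, and it is false in one dimension.

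\end{abstract}

\section{Introduction}

Convolutional networks are usually given more channels in deeper layers. We ask whether this is forced by the classification problem itself. We work in the framework of Huang \cite{Hua17}, which we now recall.

Let $f$ be the indicator function of a label on images with $n\times n$ pixels. For a region $A$, arrange the values of $f$ in a matrix $F_A$, with a row for each configuration inside $A$ and a column for each configuration outside. From assumptions modeled on handwritten digits, Ref.~\cite{Hua17} derives that $\rank F_A$ is polynomial in the perimeter of any rectangle $A$. It follows that $f$ is computed by a convolutional arithmetic circuit (ConvAC) \cite{CSS16} with $2^{O(i)}$ channels in layer $i$. The assumptions also give a tensor train with matrices of polynomial size.

These are upper bounds, and experiments on MNIST get by with much less. Ref.~\cite{Hua17} attributes the discrepancy to the preprocessing of MNIST, and expects polynomial growth to appear once the digits are allowed to vary in size and position. The question is left open there.

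In this paper, we prove that freedom of position alone forces polynomial growth. If $f$ is invariant under shifts and $Q$ is an $L\times L$ square with $L\le n/8$, then
\begin{equation} \label{main}
\rank F_Q\ge\min\{L+1,\ \rank F_A\}\quad\text{for every set $A$ of pixels.}
\end{equation}
The set $A$ may be much larger than $Q$, and may be scattered over the whole image. Nothing else is assumed about $f$. We also describe the functions with $\rank F_Q\le L$, and find that they cannot recognize curves. Thus, for digits, the bound $2^{O(i)}$ cannot be improved to $2^{o(i)}$. An example attains Eq.~(\ref{main}) with equality.

\section{Assumption} \label{s2}

In this section, we fix the notation and state our only assumption.

The pixels are the points of the torus $\mathbb Z_n^2$, with the first coordinate horizontal. An image assigns to each pixel a color from a finite set $C$ containing black and white. We also allow $n=\infty$. In that case the pixels are the points of $\mathbb Z^2$, and an image has finitely many non-white pixels. Let $f$ be a real- or complex-valued function on images that is not identically zero. We call $f$ a \emph{classifier} if its values are $0$ (reject) and $1$ (accept).

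\begin{assumption} \label{a1}
The value $f(x)$ does not change when the image $x$ is shifted.
\end{assumption}

The digits in \cite{Hua17} may be written anywhere in the image, and Assumption \ref{a1} makes this precise. For finite $n$, a digit that leaves on one side comes back on the other. The case $n=\infty$ shows that Eq.~(\ref{main}) is not an artifact of wrapping around. Assumption \ref{a1} is in force throughout the paper.

A \emph{region} is any finite set $A$ of pixels, and $\bar A$ is its complement. Define
\begin{equation}
F_A(x_A,x_{\bar A})=f(x),\qquad r_A=\rank F_A,\qquad r_*=\sup_Ar_A.
\end{equation}
Shifting $A$ does not change $r_A$. Rectangles are parallel to the axes, and side lengths are measured in pixels. We draw regions in $\mathbb Z^2$, and identify a set that fits in an $n\times n$ box with its image in the torus.

\section{Rank gap} \label{s3}

In this section, we state the main results and show that they are optimal. From now on, $L$ is a positive integer and $Q$ is a rectangle of width $a$ and height $b$, with
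\begin{equation} \label{size}
L\le n/8,\qquad L\le a,b\le n/4.
\end{equation}

\begin{theorem} \label{t1}
$r_Q\ge\min\{L+1,r_*\}$.
\end{theorem}

This inequality comes from a description of the functions that lie below the threshold.

\begin{theorem} \label{t2}
Suppose $r_Q\le L$. Then there are a commutative unital algebra $R$ of dimension $r_Q$, elements $M_{p,c}\in R$ for all pixels $p$ and colors $c$, and a linear functional $\varphi$ on $R$ such that
\begin{equation} \label{comm}
f(x)=\varphi\Big(\prod_pM_{p,x_p}\Big).
\end{equation}
For $n=\infty$, this means that for every sufficiently large finite box $X$ there is a $\varphi$ for which Eq.~(\ref{comm}), with the product over $p\in X$, holds on all images that are white outside $X$.
\end{theorem}

Letting $R$ act on itself, we may view the $M_{p,c}$ as commuting $r_Q\times r_Q$ matrices. Typical examples are ``the number of black pixels is even,'' with $R=\mathbb R[t]/(t^2-1)$, and ``there are exactly $k$ black pixels,'' with $R=\mathbb R[t]/(t^{k+1})$. Theorem \ref{t2} is proved in Sec.~\ref{s4}.

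\begin{proof}[Proof of Theorem \ref{t1}]
Suppose $r_Q\le L$. By commutativity, the product in Eq.~(\ref{comm}) splits into a factor depending on $x_A$ and a factor depending on $x_{\bar A}$. Hence every finite submatrix of $F_A$ factors through $R$, and $r_A\le r_Q$ for all $A$.
\end{proof}

The threshold $L+1$ cannot be raised. For finite $n$, the \emph{stroke classifier} accepts the $n$ images consisting of one full black column on a white background. It satisfies both assumptions of \cite{Hua17}, because only $n$ row configurations occur and each of them determines the image. We have $r_*=n$, attained by a row. For an $L\times L$ square $Q$, the matrix $F_Q$ has one nonzero row for the white configuration and one for each column of $Q$. These rows have disjoint supports, so $r_Q=L+1$.

The second dimension is essential. On a ring of $n$ pixels, consider the classifier ``no two adjacent pixels are black.'' Every interval has rank at most $4$. Now split the ring into triples, put the first pixel of each triple in $A$, and make the third pixel and any leftover pixels white. This exhibits a tensor power of $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$ inside $F_A$, so $r_*\ge2^{\lfloor n/3\rfloor}$.

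For $n=\infty$, Theorem \ref{t1} says that the rank of the $L\times L$ square is either bounded or at least $L+1$ for every $L$. There is no further gap among the polynomial growth rates.

\begin{proposition} \label{p1}
Let $n=\infty$ and $\alpha\ge0$. There is a shift-invariant classifier for which the $L\times L$ square has rank $\Theta(L^\alpha)$ if and only if $\alpha=0$ or $\alpha\ge1$.
\end{proposition}

\begin{proof}
Theorem \ref{t1} excludes $0<\alpha<1$, and $f=1$ gives $\alpha=0$. For $\alpha\ge1$, let $k=\lfloor\alpha\rfloor$, and choose a set $G$ of positive integers with $|G\cap[1,L]|=\Theta(L^{\alpha-k})$. Call a set of $k+1$ rows admissible if the distance between its top two rows is in $G$. Any $L$ consecutive rows contain $\Theta(L^\alpha)$ admissible sets. Accept an image if the rows containing black pixels form an admissible set and each of them contains exactly two black pixels.

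For each admissible set of rows meeting $Q$, put one black pixel per row inside $Q$ and one outside. This gives an identity submatrix of $F_Q$ of size $\Theta(L^\alpha)$. Conversely, a configuration on $Q$ affects $f$ only through its number of black pixels in each row. If it can be completed to an accepted image, these numbers are at most $2$, and the occupied rows either form an admissible set or number at most $k$. So $F_Q$ has $O(L^\alpha)$ distinct rows.
\end{proof}

\section{Commutativity} \label{s4}

In this section, we prove Theorem \ref{t2}. The idea is to enlarge a region by filling the new pixels with a generic linear combination of colors. If this operation lost information, the loss could be repeated at many places along a boundary, and the rank would be large. Once we know that no information is lost, each pixel acts as an operator on a fixed space. These operators commute because a pixel in the plane can be approached from any side.

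Let $K_0$ be the countable field generated by the values of $f$. Choose real numbers $z_{p,c}$, one for each pixel and color, that are algebraically independent over $K_0$. Let $K$ be the field they generate over $K_0$, and let $K_P$ be the subfield generated over $K_0$ by those with $p\in P$. Ranks are unaffected by field extensions, so we work over $K$.

Let $V_A$ be the $K$-vector space whose basis is the set of configurations on $A$. In particular, $V_\emptyset=K$. For disjoint $A$ and $B$, joining configurations extends bilinearly to a product $uw\in V_{A\cup B}$ of $u\in V_A$ and $w\in V_B$. Extend $f$ linearly. We call $u\in V_A$ \emph{null} if $f(uy)=0$ for every configuration $y$ on $\bar A$. The quotient $H_A$ of $V_A$ by the null vectors has dimension $r_A$. Define
\begin{equation}
v_B=\sum_{w\in C^B}\Big(\prod_{p\in B}z_{p,w_p}\Big)w\in V_B,
\end{equation}
so that $v_Bv_{B'}=v_{B\cup B'}$ for disjoint $B,B'$. We write $v_p$ for $v_{\{p\}}$. Three facts will be used repeatedly.

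(i) If $u$ is null, so is every product $uw$.

(ii) For a shift $t$, let $\tau_t$ be the automorphism of $K$ that fixes $K_0$ and sends $z_{p,c}$ to $z_{p+t,c}$. Applying it to the coefficients while shifting the configurations gives an additive bijection $\tau_t:V_A\to V_{A+t}$. It respects products and sends $v_A$ to $v_{A+t}$. By Assumption \ref{a1}, $\tau_tu$ is null if and only if $u$ is.

(iii) Suppose $u\in V_A$ is not null and has coefficients in $K_P$. If $B$ is disjoint from $A\cup P$, then $uv_B$ is not null. Indeed,
\begin{equation}
f(uv_By)=\sum_{w\in C^B}\Big(\prod_{p\in B}z_{p,w_p}\Big)f(uwy).
\end{equation}
The monomials are linearly independent over $K_P$, and the numbers $f(uwy)\in K_P$ are not all zero for a suitable $y$. Taking $A=P=\emptyset$ shows that $v_B$ is never null.

For $A\subseteq B$, fact (i) gives a linear \emph{padding map}
\begin{equation}
\pi_{A,B}:H_A\to H_B,\qquad u\mapsto uv_{B\setminus A},
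\end{equation}
and $\pi_{B,D}\pi_{A,B}=\pi_{A,D}$. A region $P\subseteq\bar A$ is \emph{critical} for $A$ if it is minimal under inclusion such that $\pi_{A,A\cup P}$ is not injective. If $\pi_{A,B}$ is not injective, then $B\setminus A$ contains a critical region, which is necessarily nonempty.

\begin{lemma} \label{l1}
Let $P$ be critical for $A$. Given a region $S$ and shifts $t_1,\ldots,t_s$, put $D_j=S\cup\bigcup_{i\le j}(P+t_i)$. If $A+t_j\subseteq S$ and $P+t_j\not\subseteq D_{j-1}$ for $j=1,\ldots,s$, then
\begin{equation}
r_S\ge s+\rank\pi_{S,D_s}\ge s+1.
\end{equation}
\end{lemma}

\begin{proof}
The vectors $u\in V_A$ for which $uv_P$ is null are the solutions of a linear system over $K_P$. The solution space has a basis with coefficients in $K_P$, and some member $u$ of this basis is not null. We claim that for every region $D\subseteq\bar A$,
\begin{equation} \label{kill}
uv_D\text{ is null}\iff P\subseteq D.
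\end{equation}
If $P\subseteq D$, use (i). Otherwise, $uv_{D\cap P}$ is not null by the minimality of $P$, and we apply (iii) with $B=D\setminus P$.

Let $u_j=(\tau_{t_j}u)v_{S\setminus(A+t_j)}\in V_S$. By (ii) and Eq.~(\ref{kill}), the class of $u_j$ is in the kernel of $\pi_{S,D_j}$ but not in that of $\pi_{S,D_{j-1}}$. These kernels are nested, so the last one has dimension at least $s$. Finally, $\pi_{S,D_s}\neq0$ because $v_{D_s}$ is not null.
\end{proof}

We usually apply Lemma \ref{l1} by \emph{sliding} a rectangle $A$ along a side of a rectangle $S$. Suppose, for example, that $P$ has pixels in columns to the right of $A$, and let $p$ be a highest such pixel. Place $A$ in the lower right corner of $S$ and move it up one pixel at a time. At each position, the copy of $p$ lies outside $S$ and outside all earlier copies of $P$. So the hypothesis of the lemma holds, provided that $S$ and the copies of $P$ fit together in an $n\times n$ box. The other three sides work in the same way.

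For the rest of the section, assume that $r:=r_Q\le L$. Call a rectangle \emph{thick} if both of its side lengths are between $L$ and $n$. The next lemma is the source of the exact threshold.

\begin{lemma} \label{l2}
Let $A\subseteq X$ be thick rectangles with the same lower left corner. Every $y\in V_X$ can be written as
\begin{equation} \label{red}
y=uv_{X\setminus A}+\sum_ig_iy_i,
\end{equation}
where $u\in V_A$, each $g_i$ is a null vector on a horizontal or vertical segment $J_i\subseteq X$ of length at most $L$, and $y_i\in V_{X\setminus J_i}$. In particular, $r_X\le r_A$.
\end{lemma}

\begin{proof}
Let $I_j=[1,j]\times\{0\}$, with $I_0=\emptyset$. We first show that $\pi_{I_j,I_{j+1}}$ is onto for some $0\le j<L$. Suppose it is not. Consider two copies of $Q$ and their union:
\begin{equation}
Q^+=[1,a]\times[0,b-1],\qquad Q^-=[1,a]\times[1-b,0],\qquad W=Q^+\cup Q^-.
\end{equation}
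We have $r_{I_0}=1$. If $j<L$ and $\pi_{I_j,W}$ is injective, then $\pi_{I_j,I_{j+1}}$ is injective but not onto, so $r_{I_{j+1}}>r_{I_j}$. If $\pi_{I_j,W}$ were injective for all $j\le L$, we would get $r_{Q^+}\ge r_{I_L}\ge L+1$, contrary to $r\le L$. Hence there is a least $m\le L$ such that $\pi_{I_m,W}$ is not injective. By (iii), $m\ge1$, and by minimality,
\begin{equation} \label{surv}
\rank\pi_{I_{m-1},W}=r_{I_{m-1}}\ge m.
\end{equation}
Let $P\subseteq W\setminus I_m$ be critical for $I_m$. There are two cases.

\emph{Case 1}. The region $P$ has a pixel to the right of column $m$. Since $I_m$ has height $1$, it slides through $L$ positions along the right side of $Q$. Everything fits in a box of width $2a$ and height $3b$. Lemma \ref{l1} gives $r\ge L+1$.

\emph{Case 2}. The region $P$ lies in columns $1,\ldots,m$. Then it has a pixel above or below row $0$. Assume the former; otherwise use $Q^+$ in place of $Q^-$. Slide $I_m$ along the top of $S=Q^-$, with $t_j=(j-1,0)$ and $s=L-m+1$. All copies of $P$ lie in $W$, so $I_{m-1}\subseteq S\subseteq D_s\subseteq W$. Thus $\pi_{I_{m-1},W}$ factors through $\pi_{S,D_s}$. Lemma \ref{l1} and Eq.~(\ref{surv}) give
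\begin{equation}
r\ge(L-m+1)+m=L+1.
\end{equation}

Both cases contradict $r\le L$, so $\pi_{I_j,I_{j+1}}$ is onto for some $j<L$. By (ii), on any horizontal segment $J$ of length $j+1$ with right end $p$, every vector equals $wv_p$ plus a null vector, for some $w\in V_{J\setminus\{p\}}$. Exchanging the two coordinates in the argument gives the same conclusion for vertical segments of some length at most $L$ and their top ends.

We now use these relations to replace the pixels $p\in X\setminus A$ by factors $v_p$, one at a time. First treat the columns to the right of $A$, from right to left. Then treat the pixels above $A$, from top to bottom. Since $A$ is thick, the segment needed at each step consists of pixels not yet replaced. This yields Eq.~(\ref{red}), and so $\pi_{A,X}$ is onto.
\end{proof}

Fix a square $\Omega$ of side $N=\max\{a,b,5L\}\le5n/8$.

\begin{lemma} \label{l3}
For every rectangle $A\subseteq\Omega$, the map $\pi_{A,\Omega}$ is injective. If $A$ is thick, it is bijective and $r_A=r$.
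\end{lemma}

\begin{proof}
Suppose $P\subseteq\Omega\setminus A$ is critical for $A$. It has a pixel beyond one of the four sides of $A$, say the right side. If $A$ has width $a'$ and height $b'$, let $S$ have width $\max\{a,a'\}$ and height $\max\{b,b'+L-1\}$. Lemma \ref{l2} gives $r_S\le r\le L$. On the other hand, $A$ slides through $L$ positions along the right side of $S$, and everything fits in a box of side $N+\max\{a,b\}\le n$. Lemma \ref{l1} gives $r_S\ge L+1$, a contradiction.

If $A$ is thick, then $r_\Omega\le r_A$ by Lemma \ref{l2} and shift invariance, so the injection is a bijection. Taking $A$ to be a copy of $Q$ shows that $r_\Omega=r$.
\end{proof}

Let $U$ be the square obtained from $\Omega$ by removing a margin of width $L$ on all four sides. Its side is at least $3L$.

\begin{lemma} \label{l4}
There are a commutative unital $K$-algebra $R$ of dimension $r$ and elements $M_{p,c}\in R$ for $p\in U$, $c\in C$, with the following properties. For $B\subseteq U$, let $\Phi:V_B\to R$ be the linear map sending a configuration $x$ to $\prod_{p\in B}M_{p,x_p}$. Then $\Phi(v_p)=1$ for all $p\in U$. If $B$ is a rectangle, the kernel of $\Phi$ on $V_B$ is the space of null vectors. If $B$ is thick, $\Phi(V_B)=R$.
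\end{lemma}

\begin{proof}
For $A\subseteq\Omega$ and $u\in V_A$, let $[u]\in H_\Omega$ be the class of $uv_{\Omega\setminus A}$. Let $w\in V_B$ with $B\subseteq U$, and let $A\subseteq\Omega$ be a thick rectangle disjoint from $B$. Define an operator on $H_\Omega$ by
\begin{equation} \label{op}
T_w[u]=[uw],\qquad u\in V_A.
\end{equation}
This is well defined by Lemma \ref{l3}: every element of $H_\Omega$ has the form $[u]$, and if $[u]=0$, then $u$ and hence $uw$ are null.

The operator does not change when $A$ is enlarged to a rectangle that is still disjoint from $B$. Now consider the four $L\times L$ corner squares of $\Omega$. Two adjacent corner squares lie in a common strip of the margin, which is thick and disjoint from $U$. Hence all four define the same operator, and so does every rectangle in $\Omega\setminus B$ that contains a corner square. We reserve the name $T_w$ for this operator.

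Suppose that nonempty regions $B,B'\subseteq U$ are separated by a horizontal or vertical grid line. We claim that for $w\in V_B$ and $w'\in V_{B'}$,
\begin{equation} \label{eh}
T_{w'}T_w=T_{ww'}=T_wT_{w'}.
\end{equation}
The line cuts $\Omega$ into two rectangles. Let $A$ be the one containing $B$, and let $E\subseteq A$ be a corner square. Compute $T_w$ and $T_{ww'}$ using $E$, and compute $T_{w'}$ using $A$. For $u\in V_E$, we get
\begin{equation}
T_{w'}T_w[u]=T_{w'}[uw]=[uww']=T_{ww'}[u].
\end{equation}
Starting from a corner on the other side of the line gives the second equality in Eq.~(\ref{eh}).

If $w$ is null, then $T_w=0$. Conversely, $T_w$ sends the class of $v_\Omega$ to $[w]$. So if $B$ is a rectangle and $T_w=0$, then $w$ is null by Lemma \ref{l3}. Therefore $R=\{T_w:w\in V_U\}$ has dimension $r_U=r$. Padding $w$ within $U$ does not change $T_w$. By comparing dimensions, $R=\{T_w:w\in V_B\}$ for every thick $B\subseteq U$.

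Choose two thick squares in $U$ separated by a line. Any two elements of $R$ can be represented on these two squares, so Eq.~(\ref{eh}) shows that $R$ is closed under multiplication and commutative. It contains $T_{v_p}=1$. Let $M_{p,c}$ be the operator of the single pixel $p$ with color $c$. Any region with at least two pixels can be split by a grid line, so Eq.~(\ref{eh}) and induction give $\Phi(w)=T_w$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
It remains to pass from $U$ to the whole image. For $e\in\{(1,0),(0,1)\}$, let $B=U\cap(U-e)$, and define $\sigma_e:R\to R$ by
\begin{equation} \label{sig}
\sigma_e(\Phi(w))=\Phi(\tau_ew),\qquad w\in V_B.
\end{equation}
By (ii) and Lemma \ref{l4}, this is a well-defined additive bijection that acts on scalars as $\tau_e$. It is multiplicative, because $B$ contains two disjoint thick squares on which any two elements of $R$ can be represented. The two maps $\sigma_e$ commute, as one sees by representing $R$ on the lower left $L\times L$ square of $U$. They therefore generate ring automorphisms $\sigma_t$ for $t\in\mathbb Z^2$.

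Eq.~(\ref{sig}) gives $\sigma_e(M_{p,c})=M_{p+e,c}$ whenever $p,p+e\in U$. So we can extend $M_{p,c}$ to all $p\in\mathbb Z^2$ by $M_{p+t,c}=\sigma_t(M_{p,c})$. This defines $\Phi$ on every finite planar set that fits in an $n\times n$ box, and $\Phi(\tau_tw)=\sigma_t(\Phi(w))$. (We do not need the extension to have period $n$.) By shifting into $U$, we see that $\Phi(v_p)=1$ for all $p$, that the kernel of $\Phi$ on any rectangle with sides at most $L$ is the space of null vectors, and that $\Phi$ is onto for every $L\times L$ square.

Let $X$ be an $n\times n$ box, or any finite thick box if $n=\infty$. In the latter case, the pixels outside $X$ are white. Let $E$ be the lower left $L\times L$ square of $X$. Then
\begin{equation}
\varphi(\Phi(u))=f(uv_{X\setminus E}),\qquad u\in V_E,
\end{equation}
defines a linear functional on $R$. Write an image $x$ in the form (\ref{red}) with $A=E$. Both $f$ and $\Phi$ vanish on each term $g_iy_i$. Hence
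\begin{equation}
f(x)=f(uv_{X\setminus E})=\varphi(\Phi(u))=\varphi(\Phi(x)).
\end{equation}
Extending scalars from $K$ to $\mathbb R$ or $\mathbb C$ completes the proof.
\end{proof}

\section{Periodicity} \label{s5}

In this section, we explain what Eq.~(\ref{comm}) means for classifiers. When $f$ has rational values, the elements $M_{p,c}$ can be chosen to have a short period.

\begin{theorem} \label{t3}
Suppose $n$ is finite, $f$ has rational values, and $r:=r_Q\le L$. Then there are divisors $m_1,m_2$ of $n$, each the order of an element of $\mathrm{GL}_r(\mathbb Q)$, such that $f(x)$ depends only on the number of pixels of each color in each residue class modulo $(m_1,m_2)$. If $n$ and $L$ are powers of $2$, then $m_1$ and $m_2$ divide $L$.
\end{theorem}

In the last case, cut a black-and-white image into $L\times L$ tiles and add them up as $0$-$1$ matrices. The theorem says that this sum determines the label. For general $n$, the periods are at most $e^{(1+o(1))\sqrt{r\ln r}}$, which is the largest finite order in $\mathrm{GL}_r(\mathbb Z)$ \cite{LN98} and hence in $\mathrm{GL}_r(\mathbb Q)$.

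\begin{proof}[Proof of Theorem \ref{t3}]
We keep the $K$-algebra $R$ from Sec.~\ref{s4} and identify the torus with the box $X$. For each $p$, the determinant of multiplication by $\sum_c\lambda_cM_{p,c}$ is a polynomial in $(\lambda_c)$. It is nonzero, since it equals $1$ at $\lambda_c=z_{p,c}$. So there are rational numbers $\lambda_c$, independent of $p$, for which all these elements are invertible. Divide $M_{p,c}$ by the element belonging to $p$, and absorb the product of these elements into $\varphi$. Then Eq.~(\ref{comm}) still holds, $\Phi$ is still onto for every $L\times L$ square in $X$, and
\begin{equation}
\Phi(h_B)=1,\qquad\text{where}\quad h_B=\sum_{w\in C^B}\Big(\prod_{p\in B}\lambda_{w_p}\Big)w.
\end{equation}
The bilinear form $(\beta,\gamma)\mapsto\varphi(\beta\gamma)$ on $R$ is nondegenerate, because $F_Q$ factors through it and has rank $r$.

Let $A$ be a region covered by two $L\times L$ squares of the torus. The box $X$ contains an $8\times8$ array of $L\times L$ squares, and $A$ meets at most eight of them. Choosing one that $A$ misses and filling the rest of $\bar A$ with $h$, we get $\Phi(V_{\bar A})=R$. By nondegeneracy, the kernel of $\Phi$ on $V_A$ is exactly the space of null vectors.

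Fix an $L\times L$ square $E\subseteq X$ and configurations $x_1,\ldots,x_r$ on $E$ such that the $\Phi(x_i)$ form a basis of $R$. Let $y$ be a configuration on a subset $B$ of any $L\times L$ square of the torus. Then
\begin{equation} \label{rat}
\Phi(y)=\sum_i\kappa_i\Phi(x_i)\iff yh_{E\setminus B}-\sum_i\kappa_ix_ih_{B\setminus E}\text{ is null}.
\end{equation}
The right-hand side is a rational linear system with a unique solution, so the $\kappa_i$ are rational. Define a linear map $\rho_t$ on $R$ by $\rho_t\Phi(x_i)=\Phi(\tau_tx_i)$. Its matrix in our basis is rational. Shifting the null vector in Eq.~(\ref{rat}) and applying $\Phi$ gives $\rho_t\Phi(y)=\Phi(\tau_ty)$ for every such $y$. In particular,
\begin{equation}
\rho_t\rho_{t'}=\rho_{t+t'},\qquad\rho_t1=1,\qquad\rho_tM_{p,c}=M_{p+t,c}.
\end{equation}
Thus $\rho$ is a representation of $\mathbb Z_n^2$ in $\mathrm{GL}_r(\mathbb Q)$. Let $m_1,m_2$ be the orders of $\rho_{(1,0)},\rho_{(0,1)}$. Then $M_{p,c}$ depends only on $c$ and the residue class of $p$, and the first claim follows from Eq.~(\ref{comm}).

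If $n$ is a power of $2$, so is $m_j$. If $m_j>1$, the eigenvalues of the corresponding matrix include a primitive $m_j$th root of unity, and hence all $m_j/2$ of its conjugates. They also include $1$. So $m_j/2+1\le r\le L$, and $m_j<2L$. When $L$ is a power of $2$, it follows that $m_j$ divides $L$.
\end{proof}

\section{Neural network representation} \label{s6}

In this section, we turn the rank gap into an optimal lower bound on the number of channels.

Let $n\ge8$ be a power of $2$, and let the images be black and white. The network of \cite{Hua17} is a binary tree whose first layer consists of the pixels. Regions are merged vertically and horizontally in turn, so the support of a node in layer $i$ has height $2^{\lfloor i/2\rfloor}$ and width
\begin{equation}
L_i=2^{\lfloor(i-1)/2\rfloor}.
\end{equation}
Each node in layer $i$ outputs a vector with $l_i$ entries, called channels. A leaf outputs $(1,0)$ for black and $(0,1)$ for white. Every other node multiplies the outputs of its two children entrywise and applies its own linear map. The root outputs a number. Our lower bounds also hold when each node applies an arbitrary bilinear map, which is the hierarchical Tucker format \cite{HK09}.

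\begin{theorem} \label{t4}
Let $f$ be a classifier, and let $i$ be a layer with $L_i\le n/8$.

(a) Every ConvAC that represents $f$ exactly has $l_i\ge\min\{L_i+1,r_*\}$. If $l_i\le L_i$, then $f(x)$ depends only on the sum of the $L_i\times L_i$ tiles of $x$.

(b) Every ConvAC whose output is within $1/3$ of $f$ on all images has $l_i\ge\log_9\min\{L_i+1,r_*\}$.

(c) The stroke classifier, for which $r_*=n$, is represented by a single ConvAC that has exactly $L_j+1$ channels in every odd layer $j$ below the root.
\end{theorem}

The condition $L_i\le n/8$ excludes only the top five layers.

\begin{proof}
Let $S$ be the support of a node in layer $i$. It satisfies Eq.~(\ref{size}) with $L=L_i$. The output of the network is linear in the output of this node, with coefficients that depend only on the pixels outside $S$. Hence the matrix $G_S$ obtained by reshaping the output has rank at most $l_i$.

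(a) Here $G_S=F_S$, and we apply Theorems \ref{t1} and \ref{t3}.

(b) The matrix $F_S$ has at least $r_S$ distinct rows. In the maximum norm, the corresponding rows of $G_S$ have norm at most $4/3$ and pairwise distance at least $1/3$. Within the row space of $G_S$, the open balls of radius $1/6$ around them are disjoint and lie in a ball of radius $3/2$. Comparing volumes gives $r_S\le9^{l_i}$, and we apply Theorem \ref{t1}.

(c) For a support of width $L$, let $c_0$ indicate that it is white, and let $c_k$ indicate that its black pixels are exactly its $k$th column. A node in an odd layer outputs $(c_1,\ldots,c_L,c_0)$, as the leaves already do. When two such nodes are merged vertically, the entrywise product is the same list of indicators for the union. The merged node outputs the vector of length $2L+1$
\begin{equation}
(c_1,\ldots,c_L,\ c_0,\ldots,c_0,\ c_0)\qquad\text{or}\qquad(c_0,\ldots,c_0,\ c_1,\ldots,c_L,\ c_0),
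\end{equation}
according to whether it is a left or a right child. The entrywise product of these two vectors is the list of indicators for the square of side $2L$. The root outputs $c_1+\cdots+c_n$.
\end{proof}

The exceptional classifiers in part (a) cannot recognize digits, or curves of any other kind.

\begin{corollary} \label{c1}
Suppose the black pixels of every image accepted by $f$ form a connected set, where diagonal neighbors count as adjacent. Suppose some accepted image has at least two black pixels, all within a square of side $n/4$. Then $r_*>n/8$, and every ConvAC representing $f$ has
\begin{equation}
l_i\ge2^{\lfloor(i-1)/2\rfloor}+1
\end{equation}
in all but the top five layers.
\end{corollary}

\begin{proof}
Move one black pixel of the given image by $(n/2,0)$. The black pixels become disconnected, so the label changes. The sum of the $L\times L$ tiles does not change for any power of two $L\le n/8$. Apply Theorem \ref{t4}(a), and Theorem \ref{t3} with $L=n/8$.
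\end{proof}

The inequalities in Theorem \ref{t4}(a), (b) also hold without wrapping around. Take a shift-invariant classifier on $\mathbb Z^2$ and restrict it to an $n\times n$ frame. For a fixed layer, a finite submatrix attaining $r_S$ can be shifted to a support near the center of the frame once $n$ is large enough. The bounds then hold with the value of $r_*$ on $\mathbb Z^2$.

\section{Tensor train format} \label{s7}

In this section, we prove a linear lower bound for tensor trains \cite{Ose11}. Let $n$ be finite. A tensor train that scans the image row by row has matrix dimension at least $r_Y$, where $Y$ consists of the first $L$ rows. This is the rank whose growth is anticipated in \cite{Hua17}. Scanning column by column requires dimension at least $r_Z$, where $Z$ consists of the first $L$ columns.

\begin{theorem} \label{t5}
For every $L\le n/8$,
\begin{equation}
\max\{r_Y,r_Z\}\ge\min\{L+1,r_*\}.
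\end{equation}
In particular, a classifier as in Corollary \ref{c1} needs matrix dimension greater than $n/8$ in at least one of the two scanning orders.
\end{theorem}

\begin{proof}
Let $Q=Y\cap Z$. If $\pi_{Q,Y}$ is injective, then $r_Y\ge r_Q$, and we apply Theorem \ref{t1}. Otherwise, let $P\subseteq Y\setminus Q$ be critical for $Q$. Use Lemma \ref{l1} with $S=Z$ and $t_j=(0,j-1)$ for $j=1,\ldots,L$. Every copy of $Q$ lies in $Z$, and every copy of $P$ is disjoint from $Z$. The copies of $P$ occupy at most $2L-1$ consecutive rows, so a highest pixel of each copy is missing from all earlier ones. Hence $r_Z\ge L+1$.
\end{proof}

The stroke classifier is a sum of $n$ product functions, so dimension $n$ suffices for it in any order. Thus the general lower bound $\min\{\lfloor n/8\rfloor+1,r_*\}$ on the matrix dimension is optimal up to a constant factor. It cannot be claimed for a prescribed order. When the stroke classifier is scanned column by column, three states suffice: before, inside, and after the stroke.

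\section{Discussions}

Earlier work on the ranks of image classifiers gives upper bounds under modeling assumptions \cite{Zha17, Hua17}, or studies entanglement and mutual information for particular datasets \cite{MVRL20, LKKC21, CHLW21}. Refs.~\cite{CSS16, LYCS17} start from a network with given numbers of channels and analyze the ranks it can produce. The inequality $l_i\ge r_S$ used in Sec.~\ref{s6} is standard in that literature. Our contribution is a lower bound on $r_S$ that follows from the symmetry of the target. We are not aware of an earlier bound of this kind that grows with the size of the region.

In the language of physics, $\log r_A$ is the R\'enyi entanglement entropy of order zero. A translation-invariant state on the torus either has entropy at least $\log(L+1)$ on an $L\times L$ square with $L\le n/8$, or has the form (\ref{comm}). The closest result we know is due to Florido-Llin\`as et al.~\cite{FAT+24}. They show that a sufficiently long matrix product state generated by a single tensor is a sum of few product states if its Schmidt rank is small across every bipartition; one interleaved bipartition is enough for their proof. Their theorem permits larger ranks than ours and is not implied by it. In two dimensions, Theorem \ref{t2} \emph{derives} low rank across all bipartitions from the rank of one square. It assumes no tensor network form, and it includes the W and Dicke states, which lie outside their assumptions. The rank-one phenomenon, that a translation-invariant state which factorizes across a cut is a product state, appears for chains in \cite{LL26}.

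Several ideas in the proof are classical. The threshold $L+1$, and the search for a length at which a count stops increasing, come from the Morse--Hedlund theorem \cite{MH38}. Its version for periodic words is the special case of Theorem \ref{t1} in which $f$ accepts the shifts of one striped image. Bergman's gap theorem for the growth of algebras \cite{KL00} is a one-dimensional linear analogue, which does not yield commutativity. For functions invariant under \emph{all} permutations of the pixels, representations like Eq.~(\ref{comm}) are obtained from the theorems of Macaulay and Gotzmann \cite{IK99}. In algebraic geometry, they are studied in connection with cactus rank; see, e.g., \cite{JJ26}. Constructing multiplication operators once ranks stabilize is the method of flat extensions \cite{CF96, LM09}, and Eq.~(\ref{eh}) is a version of the Eckmann--Hilton argument \cite{EH62}. The additional ingredient here is the sliding of critical regions in Lemmas \ref{l1}--\ref{l3}. It makes these methods available when the only symmetry is translation.

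Finally, we note the limits of our results. They concern exact representation and uniform approximation, and the bound in the latter case is only logarithmic in $L$. They do not exclude a narrow network that is correct on most images from some distribution, or one whose nodes have overlapping supports. It is also open whether varying the size of the objects, in addition to their position, forces a larger exponent.

\end{document}
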